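# Limits of the Maximum Principle in Vector Optimization with Nondifferentiable Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the maximum principle, written with Hadamard directional derivatives, extends beyond differentiable equality constraints. The problems have $n$ variables, $p$ equality constraints, inequality constraints and a set constraint. The principle is taken on a solid convex cone $U$ whose interior consists of interior directions of the set constraint.

Suppose that $p<n$ and that the objectives and inequality constraints number at least $n$. Apart from a trivial case, the derivative of the equality constraints then guarantees the principle for all differentiable objectives and inequalities if and only if it is linear on $U$. For semialgebraic derivatives the threshold $n$ drops to $n-p+1$, and both thresholds are sharp.

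For Lipschitz, metrically regular derivatives with fixed constants, the worst error in the principle is determined up to factors independent of the dimensions. If $\delta$ is the distance of the derivative from the linear maps, this error is at least of order $\delta/\sqrt p$, and at least of order $\delta/\log(2p)$ when $U=\mathbb R^n$. Both orders are attained.

**Keywords** Vector Optimization, Maximum Principle Conditions, $U$-regularity, Quasilinear Maps.

**AMS - 2020 Math. Subj. Class.** 90C29, 90C46, 49J52, 46B07

**JEL Class. Syst.** C61

## 1 Introduction

The purpose of this paper is to find out which nondifferentiable equality constraints admit a maximum principle, and to measure by how much the principle fails for the others.

For scalar problems with smooth equality constraints and a set constraint the principle is classical [2, 16]. Halkin [11] showed that continuity near the optimal point and differentiability at that point are enough. Cambini [5] formulated the principle for vector problems in which all the functions, including the equality constraints, are only Hadamard directionally differentiable. His condition $(C_N)$ holds on a cone $U$ exactly under an additional hypothesis, called $U$-regularity. Other multiplier rules for directionally differentiable vector problems are given in [9, 15].

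In the smooth case, [5] provides $U$-regularity conditions which do not involve the objective function. In the nondifferentiable case, the nontrivial conditions of [5] all involve the joint image of the objective and of the constraints. It is shown here that this difference cannot be removed.

Section 3 classifies the directional derivatives of the equality constraints which guarantee $(C_N)$ for all differentiable objectives and inequalities. The cone $U$ is solid and convex, and its interior consists of interior directions. Outside two degenerate cases, only the derivatives which are linear on $U$ have this property. The number of objectives and inequalities needed to force this conclusion is also found.

Section 4 allows an error in $(C_N)$. For Lipschitz, metrically regular derivatives, the worst error is shown to be comparable to the largest distance of a scalar component of the derivative from the linear functions. This gives lower bounds in terms of the distance of the whole derivative from the linear maps.

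Finally, Section 5 shows that these bounds have the right order in $p$. There are constraints, uniformly far from differentiable, for which $(C_N)$ has error $O(1/\log p)$, or $O(1/\sqrt p)$ with a polyhedral set constraint. For the same constraints, every rule using a matrix in place of the derivative has error bounded away from zero. The section ends with a comparison with the literature.

## 2 Statement of the problem

Consider the problem

$$
P:\qquad C\text{-}\max f(x),\qquad g(x)\in V,\qquad h(x)=0,\qquad x\in X .
$$

The functions $f,g,h$ are defined near $0\in X\subseteq\mathbb R^n$ and take values in $\mathbb R^s,\mathbb R^m,\mathbb R^p$, with $s,p\ge1$ and $m\ge0$. The cones $C$ and $V$ are closed, convex, pointed and solid (that is, with nonempty interior). The point under study is $0$, and $g(0)=0$, $h(0)=0$. It is *locally efficient* if no feasible $x$ near $0$ has $f(x)-f(0)\in C\setminus\{0\}$.

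Put $K=C\times V$ and $k=s+m$, and let $K^+$ be the positive polar of $K$. The Bouligand tangent cone at $0$ to $X\cap h^{-1}(0)$ is denoted by $T_h$. The cone of interior directions $I(X,0)$ consists of the vectors $v$ for which there is $\varepsilon>0$ with $tv'\in X$ whenever $0<t<\varepsilon$ and $|v'-v|<\varepsilon$. The norm $|\cdot|$ is Euclidean, and Co denotes the convex hull.

The set $X$ and a cone $U$ are regarded as fixed. The following hypotheses hold throughout.

**$(H)$ Basic Assumptions**

- $U$ is a closed convex solid cone with $\operatorname{Int}(U)\subseteq I(X,0)$.
- $(f,g)$ is Fréchet differentiable at $0$, with $k\times n$ Jacobian matrix $J$.
- $h$ is continuous near $0$ and Hadamard directionally differentiable at $0$, with derivative $\varphi$. That is, $\varphi$ is continuous and positively homogeneous, and $h(x)=\varphi(x)+o(|x|)$.

If $X$ is convex with nonempty interior, $U$ can be its tangent cone. The maximum principle of [5] reads:

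$(C_N)$ there are $\beta\in K^+$ and $\alpha\in\mathbb R^p$, not both zero, such that
$$\beta\cdot Jv+\alpha\cdot\varphi(v)\le0\qquad\forall v\in U .$$

At a locally efficient point, $(C_N)$ is equivalent to $U$-regularity [5, Theorem 4.2].

**Definition 2.1** The constraint $h$ is *$k$-qualified* if $(C_N)$ holds for every choice of $f,g,C,V$, with $s+m=k$, for which $0$ is locally efficient. A continuous positively homogeneous map $\varphi$ is a *$k$-qualified derivative* if every $h$ as in $(H)$ with derivative $\varphi$ is $k$-qualified.

For a positively homogeneous map $\psi$, put $\|\psi\|_U=\sup\{|\psi(v)|:v\in U,\ |v|\le1\}$. Two measures of nonlinearity are used:

$$
\delta(\varphi)=\min_A\|\varphi-A\|_U,\qquad
\omega(\varphi)=\max_{|\alpha|=1}\ \min_{\ell}\|\alpha\cdot\varphi-\ell\|_U .
$$

Here $A$ runs over the $p\times n$ matrices and $\ell$ over the linear functions, which are identified with vectors. Each of the two numbers vanishes exactly when $\varphi$ is linear on $U$.

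Three preliminary results are needed.

**Lemma 2.1** *Consider problem $P$.*

*i) $\varphi=0$ on $T_h$.*

*ii) If $0$ is locally efficient, no $v\in T_h$ has $Jv\in\operatorname{Int}(K)$.*

*iii) If no nonzero $v\in T_h$ has $Jv\in K$, then $0$ is locally efficient.*

*Proof* For i) and ii) see [5, Remark 3.1 and Theorem 3.3]. If $0$ is not locally efficient, there are nonzero feasible points $x_j\to0$ with $(f,g)(x_j)-(f,g)(0)\in K$. A cluster point $v$ of $x_j/|x_j|$ lies in $T_h$ and has $Jv\in K$. This proves iii). □

**Lemma 2.2** *Consider the property*

$$
\Big|\varphi\Big(\sum v_i\Big)-\sum\varphi(v_i)\Big|\le\eta\sum|v_i|\quad\text{for all finite families in }U. \tag{2.1}
$$

*It holds with $\eta=2\omega(\varphi)$. Conversely, if it holds for some $\eta$, then $\omega(\varphi)\le\eta$.*

*Proof* For the first claim, compare $\alpha\cdot\varphi$ with its best linear approximation for each unit vector $\alpha$.

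For the second, let $\psi=\alpha\cdot\varphi$ with $|\alpha|=1$. On $\mathbb R^n=U-U$ define

$$
q(x)=\inf\Big\{\sum_i(\psi(v_i)+\eta|v_i|)-\sum_j(\psi(w_j)-\eta|w_j|)\ :\ v_i,w_j\in U,\ \sum v_i-\sum w_j=x\Big\}.
$$

By (2.1), $q(0)\ge0$, so $q$ is finite and sublinear. Any linear $\ell\le q$ satisfies $|\ell\cdot v-\psi(v)|\le\eta|v|$ on $U$. □

The next lemma uses Brouwer's theorem in the manner of [11]. The form needed is that a continuous map $F$ from a closed ball centred at $0\in\mathbb R^p$ into $\mathbb R^p$ has a zero if $y\cdot F(y)>0$ on the boundary.

**Lemma 2.3** *Let $0$ be locally efficient and let $\omega=\omega(\varphi)$. Then either $(C_N)$ holds with $\alpha=0$, or there are $\beta\in K^+$ and a unit vector $\alpha$ such that*

$$
\beta\cdot Jv+\alpha\cdot\varphi(v)\le4\omega|v|\qquad\forall v\in U. \tag{2.2}
$$

*Proof* Let $Q=\{v\in\operatorname{Int}(U):Jv\in\operatorname{Int}(K)\}$. If $Q$ is empty, separating $J(\operatorname{Int}(U))$ from $\operatorname{Int}(K)$ gives the first alternative. Assume therefore $Q\ne\emptyset$.

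Suppose that for every unit $\alpha$ some $v\in Q$ has $\alpha\cdot\varphi(v)>2\omega|v|$. By compactness there are $v_1,\dots,v_N\in Q$ and a continuous partition of unity $(\chi_j)$ on the sphere such that $\alpha\cdot\varphi(v_j)>2\omega|v_j|$ whenever $\chi_j(\alpha)>0$. Put $v(\alpha)=\sum\chi_j(\alpha)v_j$. By Lemma 2.2,

$$
\alpha\cdot\varphi(v(\alpha))\ge\sum\chi_j(\alpha)\big(\alpha\cdot\varphi(v_j)-2\omega|v_j|\big)>0 .
$$

Extend this map to the unit ball by $v(r\alpha)=rv(\alpha)+(1-r)v_1$. Its values lie in the compact set $\Pi=\operatorname{Co}\{v_1,\dots,v_N\}\subseteq Q$.

Since $\Pi\subseteq I(X,0)$, one has $t\Pi\subseteq X$ for small $t>0$. Moreover $h(tv)/t\to\varphi(v)$ uniformly on $\Pi$. Brouwer's theorem thus gives, for every small $t>0$, a point $w_t\in\Pi$ with $h(tw_t)=0$. A cluster point of $w_t$ as $t\to0$ lies in $Q\cap T_h$, contrary to Lemma 2.1 ii).

Hence some unit $\alpha$ satisfies $\alpha\cdot\varphi(v)\le2\omega|v|$ on $Q$. Choose $\ell$ with $\|\alpha\cdot\varphi-\ell\|_U\le\omega$. The concave function $\ell\cdot v-3\omega|v|$ is nonpositive on $Q$, and so on its closure $\{v\in U:Jv\in K\}$. Slater's condition holds because $Q\neq\emptyset$. Convex duality then gives $\beta\in K^+$ with $\beta\cdot Jv+\ell\cdot v\le3\omega|v|$ on $U$, and (2.2) follows. □

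## 3 Exact conditions in the Decision Space

This section determines the qualified derivatives. If $\operatorname{Co}\varphi(U)\ne\mathbb R^p$, then $(C_N)$ holds with $\beta=0$ whether or not $0$ is efficient [5, Lemma 4.1]. If $\operatorname{Co}\varphi(U)=\mathbb R^p$, the derivative is called *nondegenerate*, and $(C_N)$ can hold only with $\beta\ne0$.

### 3.1 Characterization of qualified derivatives

The main tool is the convex cone

$$
Z=\Big\{\sum v_i\ :\ v_1,\dots,v_N\in U,\ N\ge1,\ \sum\varphi(v_i)=0\Big\}.
$$

**Lemma 3.1** *Let $\varphi$ be nondegenerate, let $z\in Z$ and let $q\le k$. Suppose that a $q\times n$ matrix $B$ satisfies $\ker B\cap T_h=\{0\}$ and $Bz\notin B(T_h)$. Then $h$ is not $k$-qualified. The failure occurs with $f,g$ linear and $K=\mathbb R^k_+$, for any splitting $k=s+m$.*

*Proof* The cone $B(T_h)$ is closed, since $\ker B\cap T_h=\{0\}$. Hence a sufficiently thin simplicial cone with $Bz$ in its interior meets $B(T_h)$ only at $0$. Write this simplicial cone as $\{y:My\ge0\}$, with $M$ invertible.

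Let $J$ be $MB$, with rows repeated so that there are $k$ of them, and take $(f,g)(x)=Jx$. By Lemma 2.1 iii), $0$ is locally efficient. If $(C_N)$ held, adding its inequalities over a family $(v_i)$ representing $z$ would give $\beta\cdot Jz\le0$. This is impossible, because $\beta\ge0$, $\beta\ne0$ and all entries of $Jz$ are positive. □

**Theorem 3.1** *Let $\varphi$ be nondegenerate. If $Z\subseteq T_h$, then $h$ is $k$-qualified for every $k$. If $h$ is $k$-qualified for some $k\ge n$, then $Z\subseteq T_h$.*

*Proof* Let $Z\subseteq T_h$ and let $0$ be locally efficient. By Lemma 2.1 ii), the convex cone $\operatorname{Co}\{(Jv,\varphi(v)):v\in U\}$ misses $\operatorname{Int}(K)\times\{0\}$. Separation gives $(C_N)$, as in [5, Theorem 4.1]. The second claim is Lemma 3.1 with $B$ the identity. □

The size of $Z$ records how many combinations of the constraints are linear. Let $\Lambda$ be the space of those $\alpha\in\mathbb R^p$ for which $\alpha\cdot\varphi$ agrees on $U$ with a linear function $\ell_\alpha$. Put

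$$E=\{v\in\mathbb R^n:\ell_\alpha\cdot v=0\ \ \forall\alpha\in\Lambda\}.$$

**Lemma 3.2** *Let $\varphi$ be nondegenerate. Then $\dim E=n-\dim\Lambda$, and $Z\cap\operatorname{Int}(U)$ contains a nonempty relatively open subset $O$ of $E$.*

*Proof* The map $\alpha\mapsto\ell_\alpha$ is well defined and linear because $U$ is solid. It is injective by nondegeneracy, which gives the dimension of $E$.

Let $G=\operatorname{Co}\{(v,\varphi(v)):v\in U\}$. The vectors orthogonal to $G$ are the pairs $(-\ell_\alpha,\alpha)$ with $\alpha\in\Lambda$. So the span of $G$ meets $\mathbb R^n\times\{0\}$ in $E\times\{0\}$.

Linear maps commute with relative interiors of convex sets. Hence the two projections of $\operatorname{ri}G$ are $\operatorname{Int}(U)$ and $\mathbb R^p$. The set $O=\{v:(v,0)\in\operatorname{ri}G\}$ therefore has the required properties. □

**Theorem 3.2** *Let $k\ge n$. Then $\varphi$ is a $k$-qualified derivative if and only if at least one of the following holds:*

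*a) $\operatorname{Co}\varphi(U)\ne\mathbb R^p$;*

*b) $\varphi$ is linear on $U$;*

*c) there is an $n\times p$ matrix $M$ with $M\varphi(v)=v$ for all $v\in U$.*

*Each of these conditions is sufficient for every $k$.*

*Proof* Case a) was recalled above, and case b) is Lemma 2.3 with $\omega=0$. If c) holds and a) does not, then $Z=\{0\}$ and Theorem 3.1 applies.

Conversely, suppose that $\varphi$ is a $k$-qualified derivative and that a), b), c) all fail. Since b) fails, there is $w\ne0$ orthogonal to $\Lambda$. Since c) fails, the vectors $\ell_\alpha$ do not span $\mathbb R^n$, so $E\ne\{0\}$. Choose a nonzero $z\in O$ and put

$$h(x)=\varphi(x)+|x|^2w .$$

This constraint has derivative $\varphi$, so $Z\subseteq T_h$ by Theorem 3.1. In particular $\varphi=0$ on $Z$, by Lemma 2.1 i).

Since $z\in T_h$, there are $t_j\downarrow0$ and $z_j\to z$ with $h(t_jz_j)=0$, that is,

$$\varphi(z_j)=-t_j|z_j|^2w. \tag{3.1}$$

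For large $j$ the point $z_j$ lies in $U$, and (3.1) gives $\ell_\alpha\cdot z_j=\alpha\cdot\varphi(z_j)=0$ for all $\alpha\in\Lambda$. Thus $z_j\in E$, and so $z_j\in O\subseteq Z$ for large $j$. Then $\varphi(z_j)=0$, which contradicts (3.1). □

**Remark 3.1** Case c) requires $p\ge n$. So let $p<n$, and let $\varphi$ be nondegenerate and not linear on $U$. Then no hypothesis on $X$, $U$ and $\varphi$ alone can yield $U$-regularity for all problems. This remains true for problems with one linear objective and $n-1$ linear inequalities.

### 3.2 The number of objectives and inequality constraints

Fewer functions are needed when $\varphi$ is semialgebraic, for instance piecewise linear. Two standard facts are used [3]. A generic fibre of a semialgebraic map from a subset of $\mathbb R^n$ to $\mathbb R^p$ is empty or has dimension at most $n-p$. Also, $\dim(\operatorname{Cl}(Y)\setminus Y)<\dim Y$ for every nonempty semialgebraic set $Y$.

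**Theorem 3.3** *Let $p<n$, let $\varphi$ be semialgebraic and let $k\ge n-p+1$. Then $\varphi$ is a $k$-qualified derivative if and only if a) or b) holds.*

*Proof* Only necessity has to be proved. Let $\varphi$ be a nondegenerate $k$-qualified derivative.

Applying the first fact to $\varphi(x)/|x|^2$, choose $w$ such that the zero set $S$ of $h(x)=\varphi(x)-|x|^2w$ has dimension at most $n-p$. Let $T\supseteq T_h$ be the tangent cone to $S$ at $0$, which is semialgebraic. The set $Y=\{(v,t):t>0,\ tv\in S\}$ has dimension $\dim S+1$, and $T\times\{0\}\subseteq\operatorname{Cl}(Y)\setminus Y$. Hence $\dim T\le n-p$.

Suppose that $z\in Z\setminus T$, and put $q=n-p+1$. The unit vectors of the cone $D=T-\mathbb R_+z$ form a semialgebraic set of dimension at most $q-1$. The $q\times n$ matrices annihilating any one of them form a subspace of codimension $q$. Therefore some $q\times n$ matrix $B$ has $\ker B\cap D=\{0\}$. It follows that $\ker B\cap T=\{0\}$ and $Bz\notin B(T)$. By Lemma 3.1, $h$ is not $k$-qualified, a contradiction.

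Thus $Z\subseteq T$. Lemma 3.2 now gives $n-\dim\Lambda\le n-p$, so $\Lambda=\mathbb R^p$. □

The next two examples show that neither threshold can be lowered, for any $1\le p<n$. In both, $X=U=\mathbb R^n$, and $h$ is any constraint as in $(H)$ with derivative $\varphi$. They rely on the following observation, in which $R$ is an $n\times p$ matrix:

$$
\varphi(z+Ry)=y\ \text{ for all small }y\quad\Longrightarrow\quad z\in T_h. \tag{3.2}
$$

Indeed, for each small $\varepsilon>0$, Brouwer's theorem gives a zero of $y\mapsto h(t(z+Ry))/t$ in the ball $|y|\le\varepsilon$ for all small $t>0$.

**Example 3.1** Let $k\le n-p$ and

$$\varphi(v)=\big(v_1,\dots,v_{p-1},\max(v_p,\dots,v_n)\big).$$

This map is piecewise linear, surjective and not linear. Taking $Ry=(y_1,\dots,y_{p-1},y_p,\dots,y_p)$ in (3.2) shows that $T_h=\varphi^{-1}(0)$.

Let $0$ be locally efficient. Put $W=\{v:v_1=\dots=v_{p-1}=0\}$, and let $W_-$ be the set of $v\in W$ with $v_p,\dots,v_n<0$. Since $\dim W>k$, the space $W\cap\ker J$ contains a line. Moving parallel to this line from any $v\in W_-$, one reaches a point of $T_h$ without changing $Jv$. By Lemma 2.1 ii), $J(W_-)$ misses $\operatorname{Int}(K)$.

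Separation gives $\beta\in K^+\setminus\{0\}$ such that $c=J^T\beta$ has $c_p,\dots,c_n\ge0$. Then $(C_N)$ holds with $\alpha=-(c_1,\dots,c_{p-1},c_p+\dots+c_n)$. So $\varphi$ is a $k$-qualified derivative.

**Example 3.2** Let $k\le n-1$, and let $Y$ be the union of the coordinate hyperplanes. Choose distinct unit vectors $z_j\notin Y$ whose cluster points are exactly the unit vectors of $Y$. Choose smooth functions $\chi_j$ on the sphere, equal to $1$ near $z_j$, whose supports are pairwise disjoint and miss $Y$. Let $R_j$ be an $n\times p$ matrix with orthonormal columns orthogonal to $z_j$. Put $\varphi(0)=0$ and

$$\varphi(v)=\sum_jc_j\,\chi_j(v/|v|)\,R_j^Tv\qquad(v\ne0),$$

where the numbers $c_j>0$ decrease so fast that $\varphi$ is $C^\infty$ away from $0$.

For small $y$ one has $\varphi(z_j+c_j^{-1}R_jy)=y$. So $\varphi$ is surjective, and it is not linear because it vanishes on $Y$. By (3.2) every $z_j$ lies in the closed cone $T_h$, and hence $Y\subseteq T_h$.

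Since $k<n$, every translate of $\ker J$ meets $Y$. If $0$ is locally efficient, $J(\mathbb R^n)$ therefore misses $\operatorname{Int}(K)$, and $(C_N)$ holds with $\alpha=0$. So $\varphi$ is a $k$-qualified derivative.

## 4 Approximate conditions in the Decision Space

In this section a single constraint $h$ is fixed, and the error in $(C_N)$ is estimated under the following hypotheses.

**$(H_R)$ Regularity Assumptions**

- $\varphi$ is $L$-Lipschitz on $\mathbb R^n$.
- There is $\sigma>0$ such that, for all $v\in U$ and $y\in\mathbb R^p$, some $v'\in U$ has $\varphi(v')=y$ and $|v'-v|\le|y-\varphi(v)|/\sigma$.

Put $\kappa=L/\sigma\ge1$. For linear $\varphi$, $(H_R)$ amounts to $\varphi(U)=\mathbb R^p$. By rescaling, $(H_R)$ holds whenever $h$ is Lipschitz near $0$ and its restriction to $U$ is metrically regular at $0$.

### 4.1 The gap of the maximum principle

**Definition 4.1** Let $\theta:\mathbb R^n\to\mathbb R^p$ be continuous and positively homogeneous. Put

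$$
\gamma(h,\theta)=\sup\ \inf_{\substack{\beta\in K^+,\ |\beta|=1\\ \alpha\in\mathbb R^p}}\ \max_{v\in U,\ |v|\le1}\big(\beta\cdot Jv+\alpha\cdot\theta(v)\big).
$$

The supremum is over all $s,m,f,g,C,V$ for which $0$ is locally efficient and $J$ has operator norm at most $1$. The *gap* of $h$ is $\gamma(h)=\gamma(h,\varphi)$.

These numbers lie in $[0,1]$. For a matrix $A$, the number $\gamma(h,A)$ is the error of the classical rule with $A$ in the role of the Jacobian of $h$.

**Lemma 4.1** *Let $\varphi$ be $L$-Lipschitz. If $v_i\in U$ and $\sum\theta(v_i)=0$, then*

$$\Big|\varphi\Big(\sum v_i\Big)\Big|\le L\,\gamma(h,\theta)\sum|v_i| .$$

*Proof* Let $v=\sum v_i$. By Lemma 2.1 i), $|\varphi(v)|\le L\operatorname{dist}(v,T_h)$, so it suffices to bound this distance.

Let $0<r<\operatorname{dist}(v,T_h)$, and let $C$ be the cone generated by the closed ball with centre $v$ and radius $r$. It is closed, convex, pointed and solid, and it meets $T_h$ only at $0$. So $0$ is locally efficient for $f(x)=x$ and $m=0$.

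Every unit $\beta\in C^+$ has $\beta\cdot v\ge r$. If $\beta\cdot u+\alpha\cdot\theta(u)\le\rho|u|$ on $U$, summing over the $v_i$ gives $r\le\rho\sum|v_i|$. Hence $r\le\gamma(h,\theta)\sum|v_i|$. □

**Theorem 4.1** *Suppose $(H_R)$ holds. Then*

$$
\frac{\omega(\varphi)}{28\kappa^2L}\ \le\ \gamma(h)\ \le\ \frac{8\,\omega(\varphi)}{\sigma}.
$$

*Proof* Write $\omega=\omega(\varphi)$ and $\gamma=\gamma(h)$.

*Upper bound.* Since $\gamma\le1$, assume $\omega\le\sigma/8$. The first alternative of Lemma 2.3 gives error zero. In the second, choose $v\in U$ with $\varphi(v)=\sigma\alpha$ and $|v|\le1$. Then (2.2) gives $|\beta|\ge\sigma-4\omega\ge\sigma/2$. Dividing (2.2) by $|\beta|$ proves the bound.

*Lower bound.* Given a finite family $v_i\in U$, put

$$v=\sum v_i,\qquad M=\sum|v_i|,\qquad y=\sum\varphi(v_i)-\varphi(v).$$

By Lemma 2.2 it suffices to prove $|y|\le28\kappa^2L\gamma M$. Since $|y|\le2LM$, assume $\kappa\gamma\le1$. Put $M'=2\kappa M$ and $t=1/(2\kappa)$.

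Choose $w\in U$ with $\varphi(w)=-\varphi(v)$ and $|w|\le\kappa M$, and let $z=v+w$. Then $M+|w|\le M'$, and Lemma 4.1 applied to $v,w$ gives $|\varphi(z)|\le L\gamma M'$.

Next choose $z'\in U$ with $\varphi(z')=-ty$ and

$$|z'-z|\le\big(t|y|+L\gamma M'\big)/\sigma. \tag{4.1}$$

The right side is at most $M+M'$, so $|z'|\le\frac52M'$.

Consider the family formed by the vectors $tv_i$, $tw$ and $z'$. The values of $\varphi$ on it add up to $0$, and its norms add up to at most $3M'$. Lemma 4.1 gives $|\varphi(z'+tz)|\le3L\gamma M'$. Using (4.1),

$$
t|y|\le\big|\varphi((1+t)z')\big|\le3L\gamma M'+Lt|z'-z|\le3L\gamma M'+\tfrac12\big(t|y|+L\gamma M'\big).
$$

Therefore $t|y|\le7L\gamma M'$, which is the required inequality. □

**Corollary 4.1** *Suppose $(H_R)$ holds and let $k\ge n$. Then $h$ is $k$-qualified if and only if $\varphi$ is linear on $U$. For $U=\mathbb R^n$, this means that $h$ is Fréchet differentiable at $0$.*

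*Proof* By $(H_R)$, $\varphi$ is nondegenerate. If $h$ is $k$-qualified, Theorem 3.1 shows that it is so for every $k$. Thus $\gamma(h)=0$, and Theorem 4.1 gives $\omega(\varphi)=0$. The converse is Lemma 2.3. □

**Example 4.1** In Corollary 4.1, the second part of $(H_R)$ cannot be weakened to nondegeneracy. Let $X=U=\mathbb R^2$ and $h(x)=(x_2,\max(x_1,-|x_2|))$. The map $\varphi=h$ is Lipschitz and not linear. It is nondegenerate, since it takes the values $(0,1)$ and $(\pm1,-1)$. As $x_1\le h_2(x)$, one has $Z\subseteq\{x:x_1\le0,\ x_2=0\}=T_h$. By Theorem 3.1, $h$ is $k$-qualified for every $k$.

### 4.2 Distance from the linear maps

It remains to compare $\omega$ with $\delta$. The logarithmic estimate below is of a type known in Banach space theory. Its proof combines a dyadic argument going back to [8], a Gaussian duality argument in the spirit of [17], and the idea of the Helly theorem without dimension [1]. The details are given because a bound independent of $n$ is needed.

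**Lemma 4.2** *One has $\delta(\varphi)\le\sqrt p\,\omega(\varphi)$. If $U=\mathbb R^n$, then also $\delta(\varphi)\le(15+6\log_2p)\,\omega(\varphi)$.*

*Proof* Write $\omega=\omega(\varphi)$. For each unit $\alpha$ choose $\ell(\alpha)$ with $\|\alpha\cdot\varphi-\ell(\alpha)\|_U\le\omega$. The matrix $A_0$ with rows $\ell(e_1),\dots,\ell(e_p)$ proves the first claim.

Now let $U=\mathbb R^n$. Put $r=\lceil\log_2(2p)\rceil$, $N=2^r$ and $R=(1+3r)\omega$, and consider the closed convex sets

$$\mathcal A_\alpha=\{A:|A^T\alpha-\ell(\alpha)|\le R\}.$$

*Step 1: any $N$ of these sets have a common point.* Let $\alpha_1,\dots,\alpha_N$ be unit vectors. By duality for the distance from a subspace, it suffices to show

$$\sum\ell(\alpha_i)\cdot v_i\le R\qquad\text{whenever }\sum\alpha_iv_i^T=0,\quad\sum|v_i|=1. \tag{4.2}$$

Let $\psi(v)=(\varphi(v)-\varphi(-v))/2$. This map is odd and satisfies $\|\alpha\cdot\psi-\ell(\alpha)\|_U\le\omega$ for all unit $\alpha$. So (2.1) holds for $\psi$ with $\eta=2\omega$.

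Put $a_i=|v_i|^{1/2}\alpha_i$ and $b_i=|v_i|^{-1/2}v_i$, with $b_i=0$ if $v_i=0$. Let $\xi_i$ be independent standard Gaussian variables, and set

$$a=\sum\xi_ia_i,\qquad b=\sum\xi_ib_i,\qquad b_I=\sum_{i\in I}\xi_ib_i .$$

Since $\mathbb E\,ab^T=\sum\alpha_iv_i^T=0$, the vectors $a$ and $b$ are independent, and $\mathbb E\,a\cdot\psi(b)=0$. Consequently

$$
\sum\alpha_i\cdot\psi(v_i)=\mathbb E\Big[a\cdot\Big(\sum\psi(\xi_ib_i)-\psi(b)\Big)\Big]=\mathbb E\Big[a\cdot\sum_ID_I\Big].
$$

Here $I$ runs over the dyadic intervals of $\{1,\dots,N\}$ of length at least $2$. If $I'$ and $I''$ are the halves of $I$, then $D_I=\psi(b_{I'})+\psi(b_{I''})-\psi(b_I)$.

For each of the $r$ lengths, the vectors $D_I$ are independent, and they have mean zero because $\psi$ is odd. By (2.1), $\mathbb E|D_I|^2\le8\omega^2\sum_{i\in I}|v_i|$. Since $\mathbb E|a|^2=1$, the Cauchy–Schwarz inequality bounds the contribution of each length by $\sqrt8\,\omega$. Hence $\sum\alpha_i\cdot\psi(v_i)\le3r\omega$, and (4.2) follows.

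*Step 2: some matrix is within Frobenius distance $R$ of every $\mathcal A_\alpha$.* Suppose not. For $j=1,\dots,p$ choose $\alpha_j$ with $\operatorname{dist}(A_{j-1},\mathcal A_{\alpha_j})>R$, and let $A_j$ be the projection of $A_0$ onto $\mathcal A_{\alpha_1}\cap\dots\cap\mathcal A_{\alpha_j}$. This intersection is nonempty by Step 1. The projection inequality gives

$$\|A_j-A_0\|_F^2\ge\|A_{j-1}-A_0\|_F^2+\|A_j-A_{j-1}\|_F^2,$$

so $\|A_p-A_0\|_F^2>pR^2$. However, by Step 1 the $2p$ sets $\mathcal A_{e_i}$, $\mathcal A_{\alpha_j}$ have a common point. Its squared distance from $A_0$ is at most $pR^2$, which contradicts the choice of $A_p$.

The matrix $A$ found in Step 2 satisfies $|A^T\alpha-\ell(\alpha)|\le2R$ for all unit $\alpha$. Thus $\delta(\varphi)\le2R+\omega=(3+6r)\omega$, and $r\le2+\log_2p$. □

**Theorem 4.2** *Suppose $(H_R)$ holds. Let $c_p=\sqrt p$; if $U=\mathbb R^n$, the value $c_p=15+6\log_2p$ is also allowed. Then*

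$$\gamma(h)\ge\frac{\delta(\varphi)}{28\kappa^2L\,c_p},$$

*and there is a $p\times n$ matrix $A$ with $\gamma(h,A)\le57\kappa^3c_p\,\gamma(h)$.*

*Proof* The first claim follows from Theorem 4.1 and Lemma 4.2.

For the second, let $\|\varphi-A\|_U=\delta(\varphi)$. In the infimum defining $\gamma(h)$, only multipliers with error at most $1$ need be considered. If $\alpha\ne0$, testing at a point $v\in U$ with $\varphi(v)=\sigma\alpha/|\alpha|$ and $|v|\le1$ gives $|\alpha|\le2/\sigma$. Hence

$$\gamma(h,A)\le\gamma(h)+2\delta(\varphi)/\sigma\le(1+56\kappa^3c_p)\gamma(h).\qquad\square$$

**Remark 4.1** General ordering cones are not essential. All the bounds of Sections 4 and 5 remain valid if the gap is defined with $K=\mathbb R^k_+$ ($k$ arbitrary), rows of $J$ of norm at most $1$, and $\sum\beta_i=1$.

In Lemma 4.1, take as rows of $J$ finitely many unit vectors of $C^+$ such that $Jv\ge0$ has no nonzero solution in $T_h$. They exist by compactness of the unit sphere. In the other proofs, replace $|\beta|$ by $\sum\beta_i$.

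## 5 Sharpness of the bounds

This section shows that neither value of $c_p$ can be replaced by one of smaller order, in either claim of Theorem 4.2. The dependence on $\kappa$ is not claimed to be optimal.

The examples are equations in explicit form:

$$
h(x,y)=y-\psi(x),\qquad X=U=U_0\times\mathbb R^p. \tag{5.1}
$$

Here $U_0\subseteq\mathbb R^{n-p}$ is a closed convex solid cone, and $\psi:\mathbb R^{n-p}\to\mathbb R^p$ is positively homogeneous and $1$-Lipschitz. Then $\varphi=h$, and $(H_R)$ holds with $L=\sqrt2$ and $\sigma=1$. The numbers $\omega(\psi)$ and $\delta(\psi)$ are computed on $U_0$.

**Lemma 5.1** *For the constraint (5.1),*

$$\gamma(h)\le8\omega(\psi),\qquad\delta(\varphi)\ge\delta(\psi),\qquad\gamma(h,A)\ge\delta(\psi)/6\quad\text{for every }p\times n\text{ matrix }A.$$

*Proof* The first inequality follows from Theorem 4.1 and $\omega(\varphi)\le\omega(\psi)$. The second follows by restriction to $y=0$.

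For the third, put $\rho=\sqrt2\,\gamma(h,A)$. Since $\delta(\psi)\le1$, assume $\rho\le1/2$. Lemma 4.1, applied to a single vector, gives

$$|y-\psi(x)|\le\rho(|x|+|y|)\qquad\forall(x,y)\in U\cap\ker A .$$

So $\ker A$ contains no $(0,y)$ with $y\ne0$. The last $p$ columns of $A$ are therefore independent, and $\ker A$ is the graph of a linear map $B$. For $x\in U_0$ the displayed inequality gives first $|Bx|\le3|x|$, and then $|Bx-\psi(x)|\le4\rho|x|$. Thus $\delta(\psi)\le4\rho\le6\gamma(h,A)$. □

The first example has no set constraint. It is a truncation of the Kalton–Peck map [13].

**Theorem 5.1** *For every $p\ge2$ there is a constraint of the form (5.1), with $X=U=\mathbb R^{2p}$, such that*

$$\gamma(h)\le\frac{16}{\log p},\qquad\delta(\varphi)\ge\frac1{14},\qquad\gamma(h,A)\ge\frac1{84}\quad\text{for every }A.$$

*Proof* Let $\lambda=\frac12\log p$ and $\tau(t)=\min(\lambda,\log(1/t))$, with $\tau(0)=\lambda$. Define $\Omega:\mathbb R^p\to\mathbb R^p$ by

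$$\Omega(x)_i=x_i\,\tau(|x_i|/|x|),\qquad\Omega(0)=0 .$$

This map is continuous, and piecewise smooth away from $0$. On each piece its Jacobian is $D+\tilde xx^T/|x|^2$, where $D$ is diagonal with entries in $[-1,\lambda]$ and $\tilde x$ is $x$ with some entries replaced by $0$. So $\psi=\Omega/(\lambda+2)$ is $1$-Lipschitz.

For $a,b>0$ one has $ab\,|\log(a/b)|\le(a^2+b^2)/e$. For unit vectors $\alpha$ and $x$ it follows that

$$
|\alpha\cdot\Omega(x)-\Omega(\alpha)\cdot x|\le\sum|\alpha_i||x_i|\,\big|\tau(|x_i|)-\tau(|\alpha_i|)\big|\le2/e<1 .
$$

Hence $\omega(\psi)\le1/(\lambda+2)$.

Now let $|\Omega(x)-Bx|\le\rho|x|$ for all $x$, where $B$ is a matrix. Since $\Omega(e_i)=0$, one has $\operatorname{tr}B\le p\rho$. For every sign vector $\varepsilon$ one has $\Omega(\varepsilon)=\lambda\varepsilon$, and averaging $\varepsilon\cdot B\varepsilon$ gives $\operatorname{tr}B\ge p(\lambda-\rho)$. So $\rho\ge\lambda/2$, and

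$$\delta(\psi)\ge\frac{\lambda}{2(\lambda+2)}\ge\frac1{14}.$$

Lemma 5.1 completes the proof. □

With a set constraint the gap can be much smaller. Two classical results are used.

- Kashin's theorem [14] gives an absolute constant $c_0$ such that every $\mathbb R^p$ has a subspace $N$, with $\dim N\ge p/2$, on which $|u|\le c_0\|u\|_1/\sqrt p$.
- Kirszbraun's theorem states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

The use of Lipschitz extensions to recover sparse vectors follows [7].

**Theorem 5.2** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $p$ there is a constraint of the form (5.1), with $U$ polyhedral and $n\le2p$, such that*

$$\gamma(h)\le\frac1{c\sqrt p},\qquad\delta(\varphi)\ge c,\qquad\gamma(h,A)\ge c\quad\text{for every }A.$$

*Proof* Let $\Phi$ be the orthogonal projection onto $W=N^\perp$. Applying Kashin's inequality to $u-\Phi u$ gives

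$$|u|\le c_0\|u\|_1/\sqrt p+(c_0+1)|\Phi u|\qquad\forall u\in\mathbb R^p .$$

Put $q=\lfloor p/(8c_0^2)\rfloor$ and $c_1=2(c_0+1)$. If $u$ has at most $2q$ nonzero entries, the first term on the right is at most $|u|/2$, so $|u|\le c_1|\Phi u|$.

Thus $\Phi u\mapsto u$ is well defined and $c_1$-Lipschitz on the image of the vectors with at most $q$ nonzero entries. Let $\Delta_0:W\to\mathbb R^p$ be a Kirszbraun extension, and put $\Delta(w)=|w|\Delta_0(w/|w|)$, $\Delta(0)=0$. The map $\Delta$ is still an extension, and it is positively homogeneous and $3c_1$-Lipschitz.

Given $u\in\mathbb R^p$, let $u'$ retain $q$ entries of $u$ of largest modulus. The other entries have modulus at most $\|u\|_1/(q+1)$, so $|u-u'|\le\|u\|_1/\sqrt{q+1}$. Since $\Delta(\Phi u')=u'$, there is an absolute constant $c_2$ with

$$
|\Delta(\Phi u)-u|\le(3c_1+1)|u-u'|\le c_2\|u\|_1/\sqrt p. \tag{5.2}
$$

Define

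$$U_0=\{(t,\Phi u):\|u\|_1\le t\}\subseteq\mathbb R\times W,\qquad\Psi(t,w)=\Delta(w).$$

The cone $U_0$ is polyhedral and solid, and $n=1+\dim W+p\le2p$.

Let $v_i=(t_i,\Phi u_i)$ with $\|u_i\|_1\le t_i$. Applying (5.2) to each $u_i$ and to their sum gives

$$\Big|\Psi\Big(\sum v_i\Big)-\sum\Psi(v_i)\Big|\le\frac{2c_2}{\sqrt p}\sum|v_i| .$$

By Lemma 2.2, $\omega(\Psi)\le2c_2/\sqrt p$.

Now suppose that a linear map $(t,w)\mapsto tb+Bw$ is within $\rho$ of $\Psi$ in the norm $\|\cdot\|_{U_0}$. Test it at the two points $(1,\pm\Phi e_i)$, use (5.2), and subtract. This gives

$$|e_i-B\Phi e_i|\le\sqrt2\,\rho+c_2/\sqrt p\qquad(i=1,\dots,p).$$

The matrix $I-B\Phi$ is the identity on $N$, so its squared Frobenius norm is at least $p/2$. Hence $\sqrt2\,\rho+c_2/\sqrt p\ge1/\sqrt2$, and $\delta(\Psi)\ge1/4$ for large $p$. The result follows from Lemma 5.1 with $\psi=\Psi/(3c_1)$. □

The results can now be compared with the closest earlier work.

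- Cambini [5, Theorem 5.5 iii)] shows that convexity of $I(X,0)$ is a $U$-regularity condition for smooth $h$, and Halkin's method [11] needs only continuity near the point and differentiability at it. When $I(X,0)$ is nonempty and convex, Theorem 3.2 lists all the directional derivatives to which this conclusion extends.

- Gould and Tolle [10] characterize the differentiable constraints admitting multipliers for all differentiable scalar objectives. Hurwicz and Richter [12] study minimal qualifications which depend only on the Jacobian. Definition 2.1 adapts these two points of view, and Theorem 3.1 is a criterion of Gould–Tolle type. In Theorems 3.2 and 3.3 and in Corollary 4.1, linearity of the derivative is a conclusion rather than a hypothesis.

- Rules with generalized gradients [6] hold for all locally Lipschitz equality constraints. They replace $\alpha\cdot\varphi$ by a generalized derivative and so assert less than $(C_N)$. Corollary 4.1 shows that some such weakening is unavoidable, even for metrically regular constraints.

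- Logarithmic growth for quasilinear maps between Euclidean spaces comes from [8, 13]. A similar contrast between ellipsoids and general convex bodies was found for polynomial approximation by Brudnyi and Kalton [4]. What is added here is the two-sided estimate of Theorem 4.1, through which these phenomena give the sharp orders for the error in the maximum principle.

## References

[1] Adiprasito K., Bárány I., Mustafa N.H. and T. Terpai, *Theorems of Carathéodory, Helly, and Tverberg without dimension*, Discrete and Computational Geometry, vol.64, pp.233-258, 2020.

[2] Bazaraa M.S. and C.M. Shetty, *Foundations of Optimization*, Springer-Verlag, Berlin, 1976.

[3] Bochnak J., Coste M. and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[4] Brudnyi Y.A. and N.J. Kalton, *Polynomial approximation on convex subsets of $\mathbb R^n$*, Constructive Approximation, vol.16, pp.161-199, 2000.

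[5] Cambini R., *Necessary Optimality Conditions in Vector Optimization*, Report n.212, Department of Statistics and Applied Mathematics, University of Pisa, 2001.

[6] Clarke F.H., *A new approach to Lagrange multipliers*, Mathematics of Operations Research, vol.1, pp.165-174, 1976.

[7] Cohen A., DeVore R., Petrova G. and P. Wojtaszczyk, *Optimal stable nonlinear approximation*, Foundations of Computational Mathematics, vol.22, pp.607-648, 2022.

[8] Enflo P., Lindenstrauss J. and G. Pisier, *On the "three space problem"*, Mathematica Scandinavica, vol.36, pp.199-210, 1975.

[9] Giorgi G., Jiménez B. and V. Novo, *On constraint qualifications in directionally differentiable multiobjective optimization problems*, RAIRO Operations Research, vol.38, pp.255-274, 2004.

[10] Gould F.J. and J.W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM Journal on Applied Mathematics, vol.20, pp.164-172, 1971.

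[11] Halkin H., *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM Journal on Control, vol.12, pp.229-236, 1974.

[12] Hurwicz L. and M.K. Richter, *Optimization and Lagrange Multipliers: Non-$C^1$ Constraints and "Minimal" Constraint Qualifications*, Discussion Paper n.280, Center for Economic Research, University of Minnesota, 1995.

[13] Kalton N.J. and N.T. Peck, *Twisted sums of sequence spaces and the three space problem*, Transactions of the American Mathematical Society, vol.255, pp.1-30, 1979.

[14] Kashin B.S., *Diameters of some finite-dimensional sets and classes of smooth functions*, Mathematics of the USSR-Izvestiya, vol.11, pp.317-333, 1977.

[15] Luu D.V. and M.-H. Nguyen, *On necessary conditions for efficiency in directionally differentiable multiobjective optimization problems*, Nonlinear Functional Analysis and Applications, vol.12, pp.439-453, 2007.

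[16] Mangasarian O.L., *Nonlinear Programming*, McGraw-Hill, New York, 1969.

[17] Maurey B., *Un théorème de prolongement*, Comptes Rendus de l'Académie des Sciences de Paris, Série A, vol.279, pp.329-332, 1974.
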